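# A short convergence proof for inertial subgradient extragradient methods for bilevel pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the strong convergence theorems of Tan, Li, and Cho for four inertial subgradient extragradient algorithms for bilevel variational inequalities in real Hilbert spaces. The upper-level operator is strongly monotone and Lipschitz continuous. The lower-level problem is solvable, and its operator is pseudomonotone and sequentially weakly continuous on the feasible set. On the whole space, this operator is Lipschitz continuous for the non-monotonic step size rule and uniformly continuous for the Armijo-type rule. The proof covers all parameters allowed in the original theorems. It needs neither a preliminary bound on the iterates nor a convergence lemma for real sequences, and it identifies weak limits by means of one fixed auxiliary point.

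## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $M,F:\mathcal H\to\mathcal H$. The variational inequality problem for $M$ on $C$ is to

$$\text{find } q\in C \text{ such that } \langle Mq,x-q\rangle\ge 0,\quad \forall x\in C. \tag{VIP}$$

Denote its solution set by $S$. The bilevel problem uses $F$ to select one of these solutions:

$$\text{find } p\in S \text{ such that } \langle Fp,q-p\rangle\ge 0,\quad \forall q\in S. \tag{BVIP}$$

Many algorithms for (BVIP) combine an extragradient-type step for $M$, such as that of Censor, Gibali, and Reich [1], with Yamada's hybrid steepest descent step for $F$ [2]; see, e.g., [3, 4]. Tan, Li, and Cho [5] proposed four inertial algorithms of this kind, with step size rules in the style of Liu and Yang [6] and of Cai, Dong, and Peng [7]. Their main result [5, Theorem 3.1] and its variants [5, Theorems 3.2–3.4] assert strong convergence to the solution of (BVIP).

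Two parts of the usual analysis account for much of its length. The first is the passage from a one-step estimate to strong convergence. In [5], one bounds the iterates, derives two recursions for the squared error, and applies a lemma of Saejung and Yotkaew [8], which builds on an idea of Maingé [9]. General theorems on sequences of quasinonexpansive mappings can shorten proofs of this type (see [10, 11]), but the asymptotic argument then resides in the quoted theorem. The recent finite-dimensional analysis of Halpern's method in [12] also uses a separate lemma on real sequences.

The second part is the proof that the relevant weak limits lie in $S$. This is a hypothesis of the general theorems just mentioned, and [5] refers to the literature for it. The standard argument (see Vuong [13] and [14, Appendix]) distinguishes whether $M$ vanishes at the limit. If it does not, one keeps $\|Mv_n\|$ away from zero along the approximating sequence $\{v_n\}$, shifts a test point by small multiples of $Mv_n/\|Mv_n\|^2$, and concludes with Minty's lemma.

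We replace both parts. For the first, we show directly that each sufficiently late step either ends near the solution or reduces the error by a fixed multiple of the upper-level step size. This follows from one chain of inequalities, which also supplies all the boundedness that is needed. For the second, we add two inequalities involving a fixed point of $C$ and pass to the limit, with no case distinction or normalization. Beyond elementary Hilbert space theory, we use only Banach's contraction principle.

Sect. 2 fixes notation and proves two lemmas on the solution set. Sect. 3 states the algorithms and proves their convergence. Sect. 4 contains concluding remarks.

## 2. PRELIMINARIES

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $P_Kx$ is the only point of $K$ satisfying

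$$\langle x-P_Kx,\,y-P_Kx\rangle\le 0,\quad\forall y\in K. \tag{2.1}$$

An operator $A:\mathcal H\to\mathcal H$ is called:

(i) *$\zeta$-strongly monotone*, where $\zeta>0$, if $\langle Ax-Ay,x-y\rangle\ge\zeta\|x-y\|^2$ for all $x,y\in\mathcal H$;

(ii) *pseudomonotone on $C$* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in C$;

(iii) *sequentially weakly continuous on $C$* if $v_n\in C$ and $v_n\rightharpoonup q$ imply $Av_n\rightharpoonup Aq$.

We record two observations. First, if $F$ is $\zeta$-strongly monotone and $L_F$-Lipschitz continuous, then expanding the square gives

$$\|(I-tF)x-(I-tF)y\|^2\le(1-2\zeta t+L_F^2t^2)\|x-y\|^2,\quad\forall t>0. \tag{2.2}$$

Second, if $M$ is continuous and $q\in C\setminus S$, then there are $x,w\in C$ with

$$\langle Mw,q-w\rangle>0\quad\text{and}\quad\langle Mq,x-w\rangle<0. \tag{2.3}$$

Indeed, choose $x\in C$ with $\langle Mq,x-q\rangle<0$, and put $w=q+t(x-q)$ with $t\in(0,1)$ so small that $\langle Mw,x-q\rangle<0$.

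Moving along a segment in this way is Minty's device [15]; see [16] for pseudomonotone operators. Its classical use is the following well-known fact.

**Lemma 2.1.** *Let $M$ be continuous and pseudomonotone on $C$, let $S\neq\emptyset$, and let $F$ be strongly monotone and Lipschitz continuous. Then (BVIP) has exactly one solution.*

*Proof.* We have $S=\{q\in C:\langle Mw,q-w\rangle\le0,\ \forall w\in C\}$, where "$\subset$" follows from pseudomonotonicity and "$\supset$" from (2.3). Thus $S$ is closed and convex. By (2.2), $P_S(I-tF)$ is a contraction for small $t>0$. By (2.1), its fixed points are exactly the solutions of (BVIP). ∎

Using both inequalities in (2.3), we can also identify weak limits.

**Lemma 2.2.** *Let $M$ be uniformly continuous on $\mathcal H$, and pseudomonotone and sequentially weakly continuous on $C$. Let $v_n=P_C(u_n-s_nMu_n)$, where $u_n\in\mathcal H$ and $\{s_n\}$ is positive and bounded. If $u_n\rightharpoonup q$ and $(u_n-v_n)/s_n\to0$, then $q\in S$.*

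*Proof.* Since $u_n-v_n\to0$, we have $v_n\rightharpoonup q$, $q\in C$, and

$$h_n:=(u_n-v_n)/s_n+Mv_n-Mu_n\to0.$$

Suppose that $q\notin S$, and take $x,w$ as in (2.3). Then $\langle Mw,v_n-w\rangle>0$ for large $n$. Pseudomonotonicity and (2.1) give, respectively,

$$\langle Mv_n,v_n-w\rangle\ge0\quad\text{and}\quad\langle Mv_n,x-v_n\rangle\ge\langle h_n,x-v_n\rangle .$$

Their sum is $\langle Mv_n,x-w\rangle\ge\langle h_n,x-v_n\rangle$. Letting $n\to\infty$ yields $\langle Mq,x-w\rangle\ge0$, contrary to (2.3). ∎

## 3. MAIN RESULTS

We work under the following conditions.

- **(C1)** The set $C\subset\mathcal H$ is closed and convex, and $S\ne\emptyset$.
- **(C2)** The operator $M$ is uniformly continuous on $\mathcal H$, and pseudomonotone and sequentially weakly continuous on $C$.
- **(C3)** The operator $F$ is $\zeta$-strongly monotone and $L_F$-Lipschitz continuous on $\mathcal H$.
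- **(C4)** The positive sequences $\{\alpha_n\}$ and $\{\epsilon_n\}$ satisfy $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $\epsilon_n/\alpha_n\to0$.
- **(C5)** The constants $a,b>0$ and $\mu\in(0,1)$ satisfy $|1-b/a|+b\mu<1$.

From now on, $p$ denotes the solution of (BVIP) given by Lemma 2.1.

### 3.1. The methods with a non-monotonic step size

The constants $a$ and $b$ allow us to treat both types of method in [5] at once.

---

**Algorithm 3.1**

**Initialization:** Fix $\theta,\gamma,\lambda_1>0$, a summable sequence $\xi_n\ge0$, parameters satisfying (C4) and (C5), and $x_0,x_1\in\mathcal H$.

**Iterative Steps:** For $n=1,2,\dots$, do the following.

**Step 1.** Put $u_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\theta_n=\theta$ otherwise.

**Step 2.** Put $y_n=P_C(u_n-a\lambda_nMu_n)$.

**Step 3.** Put $z_n=P_{T_n}(u_n-b\lambda_nMy_n)$, where

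$$T_n=\{x\in\mathcal H:\langle u_n-a\lambda_nMu_n-y_n,\,x-y_n\rangle\le0\},$$

and write

$$D_n=\|u_n-y_n\|^2+\|z_n-y_n\|^2,\qquad E_n=\langle Mu_n-My_n,z_n-y_n\rangle.$$

**Step 4.** Put $x_{n+1}=z_n-\gamma\alpha_nFz_n$ and

$$\lambda_{n+1}=\begin{cases}\min\{\mu D_n/(2E_n),\ \lambda_n+\xi_n\},&E_n>0,\\ \lambda_n+\xi_n,&E_n\le0.\end{cases} \tag{3.1}$$

---

**Remark 3.1.** For $(a,b)=(1,\beta)$, this is Algorithm 3.1 of [5], and (C5) reads $0<\beta<2/(1+\mu)$. For $(a,b)=(\beta,1)$, it is Algorithm 3.3 of [5], and (C5) reads $1/(2-\mu)<\beta<1/\mu$. These are exactly the ranges used there.

The algorithms in [5] stop if $u_n=y_n$ or $My_n=0$, and their convergence theorems concern infinite runs. We omit this test, which certifies only a solution of (VIP). Every infinite run with the test is also a run without it.

The convergence proof uses only two properties of the step sizes.

- **(P1)** There are numbers $\mu_n\to\mu$ such that $2\lambda_nE_n\le\mu_nD_n$ for all $n$.
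- **(P2)** If $u_n\rightharpoonup q$ and $u_n-y_n\to0$ along some subsequence, then $q\in S$.

The step size argument in the next lemma is essentially that of [6].

**Lemma 3.1.** *Let (C1)–(C5) hold, and let $M$ be $L_M$-Lipschitz continuous on $\mathcal H$. Then Algorithm 3.1 has properties (P1) and (P2).*

*Proof.* Since $2E_n\le L_MD_n$, induction gives $\lambda_n\ge\min\{\lambda_1,\mu/L_M\}$. The sequence $\lambda_n+\sum_{k\ge n}\xi_k$ is nonincreasing, so $\{\lambda_n\}$ has a finite positive limit. Now (3.1) gives (P1) with $\mu_n=\mu\lambda_n/\lambda_{n+1}$, and Lemma 2.2 with $s_n=a\lambda_n$ gives (P2). ∎

The next computation yields the estimates of [5, Lemmas 3.2 and 3.4–3.6] simultaneously.

**Lemma 3.2.** *Let (C1)–(C5) hold, and let $y_n,z_n$ be given by Steps 2 and 3 with positive step sizes satisfying (P1). Then there is $c>0$ such that, for all large $n$,*

$$\|u_n-p\|^2-\|z_n-p\|^2\ge cD_n. \tag{3.2}$$

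*Proof.* We suppress the index $n$, except in $\mu_n$. By (2.1), $p\in C\subset T$, and by pseudomonotonicity, $\langle My,y-p\rangle\ge0$. Applying (2.1) to $P_T$, we get

$$\langle u-z,z-p\rangle\ge b\lambda\langle My,z-p\rangle\ge b\lambda\langle My,z-y\rangle\ge\frac ba\langle u-y,z-y\rangle-b\lambda E,$$

where the last inequality expresses $z\in T$. Since $\|u-z\|^2=D-2\langle u-y,z-y\rangle$, it follows that

$$\begin{aligned}\|u-p\|^2-\|z-p\|^2&=\|u-z\|^2+2\langle u-z,z-p\rangle\\&\ge D-2(1-b/a)\langle u-y,z-y\rangle-2b\lambda E\\&\ge\big(1-|1-b/a|-b\mu_n\big)D .\end{aligned}$$

The last coefficient has a positive limit by (C5). ∎

**Theorem 3.1.** *Let (C1)–(C5) hold, and let $M$ be Lipschitz continuous on $\mathcal H$. Then the iterates $x_n$ of Algorithm 3.1 converge strongly to the unique solution $p$ of (BVIP).*

*Proof.* Put $d_n=\|x_n-p\|$, $\tau_n=\gamma\alpha_n$, and $\eta=\zeta/2$. Fix $r>0$. It suffices to prove that

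$$d_{n+1}\le\max\{2r,\ d_n-\eta r\tau_n\}\quad\text{for all large } n. \tag{3.3}$$

Indeed, if this holds for $n\ge N$, induction gives $d_{n+1}\le\max\{2r,\ d_N-\eta r\sum_{k=N}^n\tau_k\}$. Since $\sum_k\tau_k=\infty$, we obtain $\limsup_n d_n\le2r$, and $r$ is arbitrary.

Suppose that (3.3) fails. Then

$$d_{n+1}>2r\quad\text{and}\quad d_n<d_{n+1}+\eta r\tau_n \tag{3.4}$$

for all $n$ in an infinite set $J$. *For the rest of the proof, $n$ is large and all limits are taken along $J$.* Define

$$g_n=\langle Fp,x_{n+1}-p\rangle/d_{n+1},\qquad\text{so that } |g_n|\le\|Fp\|.$$

Note that $(1+\eta t)^2(1-2\zeta t+L_F^2t^2)=1-\zeta t+O(t^2)\le1$ for small $t>0$. Thus the Cauchy–Schwarz inequality and (2.2), applied to $z_n$ and $p$, give

$$d_{n+1}+\tau_ng_n\le\|x_{n+1}-p+\tau_nFp\|\le\frac{\|z_n-p\|}{1+\eta\tau_n}.$$

Combining this with (3.2), the bound $\|u_n-x_n\|\le\epsilon_n$, and (3.4), we obtain the chain

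$$\tau_n\big(\eta d_{n+1}+g_n+\eta\tau_ng_n\big)\le\|z_n-p\|-d_{n+1}\le\|u_n-p\|-d_{n+1}\le\eta r\tau_n+\epsilon_n. \tag{3.5}$$

Comparing its two ends and dividing by $\tau_n$ yields

$$\eta d_{n+1}+g_n\le\eta r+o(1). \tag{3.6}$$

In particular, $d_{n+1}$ is bounded along $J$, so both ends of (3.5) tend to zero. Hence $u_n$ and $z_n$ are bounded along $J$, and $\|u_n-p\|^2-\|z_n-p\|^2\to0$. By (3.2) and Step 4,

$$u_n-y_n\to0,\qquad z_n-y_n\to0,\qquad x_{n+1}-z_n=-\tau_nFz_n\to0 .$$

Shrink $J$ so that $u_n\rightharpoonup q$. Then $x_{n+1}\rightharpoonup q$, and $q\in S$ by (P2).

On the other hand, (3.6) and $d_{n+1}>2r$ imply $g_n\le-\eta r/2$ for large $n\in J$. Therefore

$$\langle Fp,q-p\rangle=\lim_{n\in J}d_{n+1}g_n\le-\eta r^2<0 .$$

This is impossible, because $p$ solves (BVIP). Thus (3.3) holds. ∎

### 3.2. The methods with an Armijo-type step size

We now drop the Lipschitz continuity of $M$.

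---

**Algorithm 3.2**

**Initialization:** Fix $\theta,\gamma,\delta>0$, $\ell\in(0,1)$, parameters satisfying (C4) and (C5), and $x_0,x_1\in\mathcal H$.

**Iterative Steps:** Follow Steps 1–4 of Algorithm 3.1, with (3.1) replaced by the following rule. Let $\lambda_n$ be the first of the trial values $\delta,\delta\ell,\delta\ell^2,\dots$ for which the output of Steps 2 and 3, computed with that value, satisfies

$$2\lambda_nE_n\le\mu D_n. \tag{3.7}$$

---

The choices $(a,b)=(1,\beta)$ and $(a,b)=(\beta,1)$ give Algorithms 3.2 and 3.4 of [5], respectively. One observation about rejected trial values proves both termination of the line search and (P2).

**Lemma 3.3.** *Under (C1)–(C5), Algorithm 3.2 is well defined and has properties (P1) and (P2).*

*Proof.* We first prove the following claim for arbitrary points $\bar u_k\in\mathcal H$:

*If $\bar u_k\rightharpoonup q$, $t_k\to0$, and the trial value $t_k>0$ is rejected at $\bar u_k$ for every $k$, then $q\in S$.*

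Let $\bar y_k,\bar z_k$ be the corresponding trial points. The failure of (3.7) implies

$$2\mu\|\bar u_k-\bar y_k\|\,\|\bar z_k-\bar y_k\|<2t_k\|M\bar u_k-M\bar y_k\|\,\|\bar z_k-\bar y_k\|,$$

and hence

$$\mu\|\bar u_k-\bar y_k\|<t_k\|M\bar u_k-M\bar y_k\|. \tag{3.8}$$

A uniformly continuous map on $\mathcal H$ is bounded on every ball, as one sees by dividing each radius into a fixed number of short segments. So $\{M\bar u_k\}$, $\{\bar y_k\}$, and $\{M\bar y_k\}$ are bounded, and (3.8) gives $\bar u_k-\bar y_k\to0$. Then $M\bar u_k-M\bar y_k\to0$, and a second use of (3.8) gives $(\bar u_k-\bar y_k)/t_k\to0$. Lemma 2.2 with $s_k=at_k$ proves the claim.

If all trial values were rejected at $u_n$, the claim applied to a constant sequence would give $u_n\in S$. But then (2.1) gives $y_n=u_n$ for every trial value, so $E_n=0$ and (3.7) holds. Thus the line search terminates, and (P1) holds with $\mu_n=\mu$.

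Finally, consider a subsequence as in (P2). If $\lambda_n$ is bounded away from zero along it, apply Lemma 2.2 with $s_n=a\lambda_n\le a\delta$. Otherwise $\lambda_n\to0$ along a further subsequence, and the claim applies to the rejected values $\lambda_n/\ell$. ∎

**Theorem 3.2.** *Under (C1)–(C5), the iterates $x_n$ of Algorithm 3.2 converge strongly to the unique solution of (BVIP).*

*Proof.* The proof of Theorem 3.1 uses rule (3.1) and the Lipschitz continuity of $M$ only through (P1) and (P2). Lemma 3.3 supplies both properties. ∎

**Remark 3.2.** We compare the results and the argument with earlier work.

- Theorem 3.1 contains [5, Theorems 3.1 and 3.3], and Theorem 3.2 contains [5, Theorems 3.2 and 3.4].
- Any $\gamma>0$ is allowed, whereas [5] takes $\gamma<2\zeta/L_F^2$. Also, pseudomonotonicity is used only on $C$. The point $w$ in Lemma 2.2 is feasible, while the shifted test points of the standard argument need not be.
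- The idea of examining the indices at which the error fails to decrease comes from [8, 9]. Alternatives of the form (3.3) are familiar from subgradient methods with nonsummable steps; see [17]. The saving here comes from measuring the decrease of the unsquared error on the scale $\tau_n$. At the exceptional indices, the single chain (3.5) then provides boundedness, vanishing residuals, and the final contradiction.

## 4. CONCLUSIONS

We proved the four strong convergence theorems of [5] by one argument, under hypotheses implied by the original ones. Its main ingredients are the pair of inequalities (2.3), the one-step estimate (3.2), and the chain (3.5). Inertia enters only through $\|u_n-x_n\|=o(\alpha_n)$, and the step sizes enter only through (P1) and (P2). Under (C1)–(C5), the proof therefore applies to any other choice of extrapolation and positive step sizes with these properties.
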